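\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cA}{\mathcal A}\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}\newcommand{\cH}{\mathcal H}\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}\newcommand{\cS}{\mathcal S}\newcommand{\Lz}{\mathcal L_z}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
\large\bf On removing the shift from the Hessian preconditioner for the cubic Gross-Pitaevskii energy: a linear lower bound for Newton's method and sharp thresholds
\end{center}
\begin{center}
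Claude\\
Autonomous unpublished manuscript
\end{center}

{\footnotesize
\noindent\textbf{Abstract.} Feng and Tang showed that the Riemannian gradient method for the rotating Gross-Pitaevskii energy, preconditioned by the Hessian plus a shift $\sigma>0$, has local rate $O(\sigma)$ at a Morse-Bott ground state. They asked whether $\sigma\to0$ or $\sigma=0$ gives superlinear convergence. We answer this question, in the worst case over nearby initial values, for the repulsive cubic nonlinearity of strength $\eta$. With $\sigma=0$ and unit steps the scheme is Newton's method on the sphere. We prove that arbitrarily close to every Morse-Bott ground state there are initial values for which all Newton systems are uniquely solvable, but the error decays only linearly, at the exact rate $2q^2/(1+q^2)$. Here $q\in(0,1)$ is an eigenvalue of the antilinear part of the Hessian. The phase of these iterates asymptotically advances by $\arctan q$ per step, so they have no limit. For a fixed trap and rotation frequency the rate is at least $1-C/\eta$. We also determine how small the shift may be. If the ground state breaks the rotational symmetry, the radius of convergence is $(1+o(1))\sigma/\kappa$, where $\kappa$ is an explicit curvature of its orbit. A shift equal to $c$ times the error then gives quadratic convergence for $c>\kappa$ and instability for $c<\kappa$. If the orbit consists of phase shifts only, the worst error after one unit step from error $\eps$ is of exact order $\eps\big(\sigma+\eps^2/(\sigma+\eps^2)\big)$.\par}

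\section{Introduction}

A rotating Bose-Einstein condensate with repulsive contact interaction is modelled by the Gross-Pitaevskii (GP) energy
\begin{equation}\label{energy}
E(\phi)=\frac12\int_{\cD}\Big(\frac12|\nabla\phi|^2+V|\phi|^2-\Omega\overline\phi\Lz\phi+\frac\eta2|\phi|^4\Big),\qquad \Lz=-i(x\partial_y-y\partial_x).
\end{equation}
Its ground states are the minimizers $\phi_g$ of $E$ on $\cM=\{\phi\in H_0^1(\cD):\|\phi\|_{L^2}=1\}$; see \cite{BC}. They are never isolated. Phase shifts preserve $E$, and in an axially symmetric trap so do rotations. Thus $\phi_g$ lies on an orbit $\cS$ of ground states of dimension one or two. The Morse-Bott condition says that the constrained Hessian degenerates only along this orbit.

Under this condition the local behavior of gradient methods is well understood. Henning and Yadav \cite{HY} obtained a linear rate modulo phase for the energy-adaptive metric. Feng and Tang \cite{FT} treated both symmetries and a class of preconditioners, and proved convergence to a single point of $\cS$. Feng, Henning and Tang \cite{FHT} then found the sharp Q-linear rate for general coercive preconditioners. Henning and Huynh \cite{HH} proved linear convergence modulo phase of the $J$-method with a fixed spectral shift. The fastest preconditioner in \cite{FT} is
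\begin{equation}\label{precond}
\mathcal P_{\phi,\sigma}=E''(\phi)-\widetilde\lambda_\phi+\sigma,\qquad \widetilde\lambda_\phi=\langle E'(\phi),\phi\rangle .
\end{equation}
Its rate is $O(\sigma)$, in a neighborhood of $\cS$ whose dependence on $\sigma$ is not quantified. In \cite[Section 6]{FT} it is left open whether letting $\sigma\to0$, or setting $\sigma=0$, gives superlinear or quadratic convergence from all sufficiently good initial values.

For $\sigma=0$ the scheme is the Riemannian Newton method on $\cM$; see \cite{APS,WWB} for Newton-type methods for the GP energy. Several facts about Newton's method near singular solutions are known in finite dimensions. At singular roots it typically converges linearly, with factor $1/2$ in the simplest case \cite{Gr}. A continuous symmetry can make it behave poorly, and passing to the quotient or truncating the Jacobian repairs this \cite{AIDV,Ze}. Near non-isolated minima, a shift proportional to the gradient norm gives quadratic convergence for convex problems with an error bound \cite{LFQY}. Cubic regularization does so under the Morse-Bott condition, while exact trust-region steps can leave the neighborhood of the minimizer \cite{RB}. These results do not tell whether the GP energy needs any regularization, nor how much.

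\medskip\noindent\textbf{Contribution.} We prove lower bounds that hold at every Morse-Bott ground state of \eqref{energy}.
\begin{itemize}
\item Setting $\sigma=0$ does not give local superlinear convergence. We construct infinite Newton sequences with unit steps whose error decays at the exact rate $2q^2/(1+q^2)\ge1-C/\eta$ and whose phase never settles (Theorem \ref{thm1}). The same happens if the shift is a power $p>2$ of the error. If $\dim\cS=1$ and the eigenvalue $q$ is simple, merely linear decay occurs on an open set of initial values (Theorem \ref{thm2}).
\item If $\dim\cS=2$, the case studied in \cite{FT}, we find the radius of convergence for small $\sigma$, including its leading constant. The same constant separates quadratic convergence from instability (Theorem \ref{thm3}).
\item If $\dim\cS=1$, we find the worst error after one unit step for all small shifts, up to constant factors (Theorem \ref{thm4}). Decreasing the shift below the size of the error makes this worst case worse.
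\end{itemize}
The upper bounds for shifts proportional to the error are in the spirit of \cite{LFQY,RB}. To our knowledge the lower bounds and the sharp constants are new. The mechanism is as follows. The Newton direction contains a component along $i\phi$ that can be of order one, however small the error is. The correction is then in effect computed with the Hessian at the wrong phase. This matters because the Hessian is not complex-linear.

Section \ref{sec2} defines $q$ and $\kappa$. Section \ref{sec3} states the iteration and writes it in a chart. Section \ref{sec4} contains the theorems and their proofs, Section \ref{sec5} an example, and Section \ref{sec6} concluding remarks.

\section{Preliminaries}\label{sec2}
\subsection{Problem settings and notations}
Spaces of complex-valued functions are regarded as real Hilbert spaces, with $(u,v)_{L^2}=\re\int u\overline v$. We view $L^2$ as a subspace of $H^{-1}$ and write $\langle\cdot,\cdot\rangle$ for the duality pairing. With $\cH_0=-\frac12\Delta+V-\Omega\Lz$,
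\[
E'(\phi)=\cH_0\phi+\eta|\phi|^2\phi,\qquad E''(\phi)v=\cH_0v+2\eta|\phi|^2v+\eta\phi^2\overline v .
\]
Fix a ground state $\phi_g$, so that $E'(\phi_g)=\lambda_g\phi_g$. Set
\[
\cS=\{e^{i\alpha}e^{i\beta\Lz}\phi_g:\alpha,\beta\in\R\},\qquad a(u,v)=\langle(E''(\phi_g)-\lambda_g)u,v\rangle,\qquad \|v\|_a^2=a(v,v).
\]
The form $a$ is nonnegative on $T_{\phi_g}\cM$, where $T_\phi\cM=\{v\in H_0^1:(\phi,v)_{L^2}=0\}$. We assume throughout:
\begin{itemize}
\item[\bf(A1)] $\cD$ is a bounded connected Lipschitz domain in $\R^2$ or $\R^3$, $V\in L^\infty(\cD)$ is real, and both are invariant under rotations about the $z$-axis.
\item[\bf(A2)] $\eta>0$, $\Omega\ge0$, and $V\ge\frac{1+K}2\Omega^2(x^2+y^2)$ for some $K>0$. Hence $\cH_0$ is coercive on $H_0^1$.
\item[\bf(A3)] (Morse-Bott condition) The kernel of $a$ on $T_{\phi_g}\cM$ is $\operatorname{span}_\R\{i\phi_g,i\Lz\phi_g\}$.
\end{itemize}
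This is the setting of \cite{FT} with the cubic nonlinearity. We fix a small invariant $H^1$-neighborhood $\cB$ of $\cS$ in $\cM$ and measure the error of $\phi\in\cB$ by
\[
\delta(\phi)=\sqrt{2\big(E(\phi)-E(\phi_g)\big)} .
\]
Distances are taken in $H^1$, and $\asymp$ means equality up to positive constant factors.

\begin{remark}
Our proofs for $\dim\cS=1$ do not use rotational invariance. They also apply to traps without symmetry, if $\cS=\{e^{i\alpha}\phi_g\}$ and the kernel in {\bf(A3)} is $\R i\phi_g$.
\end{remark}

\subsection{Properties of the problem}
The two propositions of this section are proved in the appendices.

\begin{prop}\label{prop1}
The curve $\beta\mapsto e^{i\beta\Lz}\phi_g$ is smooth in $H_0^1$, and $\phi_g$ and $\Lz\phi_g$ are continuous in $\cD$. If $\dim\cS=2$, then $\phi_g$ has at least three nonzero angular Fourier components. Equivalently, $\phi_g,\Lz\phi_g,\Lz^2\phi_g$ are linearly independent over $\C$.
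\end{prop}

We work in the space $X=\{v\in H_0^1:\int v\overline{\phi_g}=0\}$, which is invariant under multiplication by $i$. If $\dim\cS=2$, let $l_g=(\Lz\phi_g,\phi_g)_{L^2}$ and
\[
\Lambda=\frac{\Lz-l_g}{\|(\Lz-l_g)\phi_g\|_{L^2}},\qquad w=i\Lambda\phi_g,\qquad \chi_1=\Lambda\phi_g,\qquad \chi_2=(\Lambda^2-1)\phi_g .
\]
The three functions belong to $X$. If $\dim\cS=1$, let $w=0$. In both cases the kernel of $a$ on $X$ is $\R w$. By G\aa rding's inequality and Rellich's theorem, $a$ is coercive on $\cN=\{v\in X:(v,w)_{L^2}=0\}$. For $\dim\cS=2$ we define
\begin{equation}\label{kappa}
\kappa=\max_{\alpha^2+\beta^2=1}\|2\alpha\beta\chi_1+\beta^2\chi_2\|_a .
\end{equation}
Up to sign, the function inside the norm is the acceleration within $\cM$ of the unit speed curve $t\mapsto e^{it(\alpha+\beta\Lambda)}\phi_g$. So $\kappa$ is the largest curvature of $\cS$ in $\cM$, measured by the Hessian.

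As in Bogoliubov theory, we split $a$ on $X$ into its complex-linear and antilinear parts:
\[
[u,v]=\langle(\cH_0+2\eta|\phi_g|^2-\lambda_g)u,v\rangle,\qquad [\cC u,v]=\eta\re\int\phi_g^2\,\overline u\,\overline v,\qquad \cA=I+\cC .
\]
Thus $a(u,v)=[\cA u,v]$. Let $\|v\|^2=[v,v]$, let $X_1$ be the $[\cdot,\cdot]$-orthogonal complement of $\C w$ in $X$, and put
\begin{equation}\label{q}
q=\big\|\cC|_{X_1}\big\|,\qquad \rho=\frac{2q^2}{1+q^2}.
\end{equation}

\begin{prop}\label{prop2}
$(i)$ The form $[\cdot,\cdot]$ is an inner product on $X$ equivalent to that of $H^1$. The operator $\cC$ is compact and self-adjoint, $\cC i=-i\cC$, and $\cC w=-w$.

$(ii)$ There are numbers $1>q=q_1\ge q_2\ge\dots>0$ and unit vectors $f_j$ with $\cC f_j=q_jf_j$ such that $X_1$ is the orthogonal sum of $\ker\cC$ and the planes $\C f_j$.

$(iii)$ For $\eta\ge1$ we have $1-\rho\le C/\eta$, where $C$ depends only on $\cD$, $V$ and $\Omega$.
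\end{prop}
Part $(ii)$ is the classical Takagi decomposition. We identify $\C f_j$ with $\C$, so that $\cA x=x+q_j\overline x$ on this plane.

\section{The shifted Hessian iteration}\label{sec3}
\subsection{Algorithm}
Given $\phi\in\cM$ and $\sigma\ge0$, we seek $d\in T_\phi\cM$ such that
\begin{equation}\label{system}
\langle\mathcal P_{\phi,\sigma}d,v\rangle=-\langle E'(\phi),v\rangle\qquad\text{for all }v\in T_\phi\cM .
\end{equation}
If $\mathcal P_{\phi,\sigma}$ is coercive, $-d$ is the preconditioned Riemannian gradient of \cite{FT}. With $d_n$ the solution for $(\phi^n,\sigma_n)$, the iteration is
\begin{equation}\label{iteration}
\phi^{n+1}=\mathfrak R_{\phi^n}(\tau d_n),\qquad \mathfrak R_\phi(v)=(\phi+v)/\|\phi+v\|_{L^2}.
\end{equation}
We call it \emph{well defined} if every system \eqref{system} that it meets has exactly one solution. The step size is $\tau=1$ unless stated otherwise, and we write $\phi^+=\mathfrak R_\phi(\tau d)$ for one step. The iteration commutes with phase shifts and rotations.

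\subsection{The iteration in a chart}
For $e\in X$ let
\[
n_e=\|\phi_g+e\|_{L^2},\qquad \Phi(e)=(\phi_g+e)/n_e,\qquad R(e)=E(\Phi(e))-E(\phi_g).
\]
The function $R$ is real analytic. Its $[\cdot,\cdot]$-gradient satisfies $g(e)=\cA e+O(\|e\|^2)$.

By \cite[Lemma 4.1]{FT}, for each $\phi\in\cB$ there is $\phi^*\in\cS$ such that $\phi-\phi^*$ is $L^2$-orthogonal to $i\phi^*$ and $i\Lz\phi^*$, and $\|\phi-\phi^*\|_{H^1}\le C\dist(\phi,\cS)$. After a phase shift and a rotation, therefore,
\begin{equation}\label{slice}
\phi=\Phi(e),\quad e\in\cN,\qquad \delta(\phi)=\|e\|_a\big(1+O(\|e\|)\big)\asymp\dist(\phi,\cS).
\end{equation}

\begin{prop}\label{chart}
Let $e\in X$ and $\phi=\Phi(e)$. The formula
\[
d=\big((\gamma+i\alpha)(\phi_g+e)+v\big)/n_e,\qquad \gamma=-(e,v)_{L^2}/n_e^2,
\]
defines an isomorphism $(\alpha,v)\mapsto d$ from $\R\times X$ onto $T_\phi\cM$. The vector $d$ solves \eqref{system} if and only if $(\alpha,v)$ is a critical point of
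\begin{equation}\label{model}
m(\alpha,v)=[g(e),v]+\alpha[ig(e),v]+\tfrac12[B(e)v,v]+\tfrac\sigma2\|d\|_{L^2}^2 .
\end{equation}
Here $B(e)$ is self-adjoint, and
\begin{align*}
[B(e)v,v]&=[g'(e)v,v]+2n_e^{-2}(e,v)_{L^2}[g(e),v],\\
\|d\|_{L^2}^2&=\alpha^2+2\alpha n_e^{-2}(ie,v)_{L^2}+n_e^{-2}\|v\|_{L^2}^2-n_e^{-4}(e,v)_{L^2}^2 .
\end{align*}
If $\Gamma=1+\tau(\gamma+i\alpha)\ne0$, then
\begin{equation}\label{update}
\mathfrak R_\phi(\tau d)=\frac\Gamma{|\Gamma|}\,\Phi(e^+),\qquad e^+=e+\frac{\tau v}\Gamma .
\end{equation}
\end{prop}
\begin{proof}
We have $H_0^1=\C(\phi_g+e)\oplus X$, and the value of $\gamma$ expresses $(d,\phi)_{L^2}=0$. The formulas for $\|d\|_{L^2}^2$ and $\mathfrak R_\phi(\tau d)$ follow by substitution. By phase invariance,
\[
E(\mathfrak R_\phi(\tau d))-E(\phi_g)=R\big(e+\tau v-\tau^2(\gamma+i\alpha)v+O(\tau^3)\big).
\]
On the left, the coefficients of $\tau$ and $\tau^2$ are $\langle E'(\phi),d\rangle$ and $\frac12\langle\mathcal P_{\phi,0}d,d\rangle$. Comparing coefficients gives $m=\langle E'(\phi),d\rangle+\frac12\langle\mathcal P_{\phi,\sigma}d,d\rangle$.
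\end{proof}

\section{Convergence analysis}\label{sec4}
\subsection{Main results}
All results are under {\bf(A1)}--{\bf(A3)}. The first covers both dimensions of $\cS$, and its case $c=0$ is Newton's method.

\begin{thm}\label{thm1}
Let $\sigma_n=c\,\delta(\phi^n)^p$ with $c\ge0$ and $p>2$. For every $\omega\in(0,1)$ there is $\phi^0$ with $0<\delta(\phi^0)<\omega$ such that the iteration is well defined, stays in $\cB$, and satisfies
\[
(1-\omega)\rho^n\delta(\phi^0)\le\delta(\phi^n)\le(1+\omega)\rho^n\delta(\phi^0)\qquad\text{for all }n\ge0 .
\]
Moreover $\|\phi^{n+1}-e^{i\theta}\phi^n\|_{H^1}\to0$ for some $\theta\in\{\pm\arctan q\}$. In particular $\{\phi^n\}$ has no limit.
\end{thm}
By Proposition \ref{prop2}-$(iii)$, for fixed $\cD,V,\Omega$ and large $\eta$ these sequences need at least a constant times $\eta$ Newton steps per digit of accuracy. The next theorem concerns $\dim\cS=1$. It shows that $\rho$ is close to the worst possible rate when $q$ is small, and that linear decay need not be exceptional.

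\begin{thm}\label{thm2}
Let $\dim\cS=1$ and $\sigma_n=0$. Stop the iteration if it reaches $\cS$.

$(i)$ Let $q^2<1/3$ and $\omega>0$. For all $\phi^0$ sufficiently close to $\cS$, the iteration is well defined and
\[
\delta(\phi^n)\le C\Big(\frac{2q^2}{1-q^2}+\omega\Big)^n\delta(\phi^0).
\]

$(ii)$ Let $q_1>q_2$, with no restriction on the size of $q$. There is an open set $\mathcal O\subset\cM$ whose closure contains $\cS$, with the following property. For each $\phi^0\in\mathcal O$ the iteration is well defined, has no limit, and satisfies $\delta(\phi^n)\asymp\rho_\infty^n\delta(\phi^0)$ for some $\rho_\infty=\rho_\infty(\phi^0)\in(0,\rho]$.
\end{thm}

We now turn to positive shifts.

\begin{thm}\label{thm3}
Let $\dim\cS=2$. Then $\kappa>0$. Fix $\omega\in(0,1)$, $C_0>0$ and $\tau_0\in(0,1]$. There are $C,c_0>0$ such that the following holds for all sufficiently small $\sigma$ and $\eps>0$.

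$(i)$ Let $\sigma>0$, $\phi\in\cB$, $\delta(\phi)\le(1-\omega)\sigma/\kappa$ and $|\tau-1|\le C_0\sigma$. Then $\mathcal P_{\phi,\sigma}$ is coercive on $T_\phi\cM$, and
\[
\delta(\phi^+)\le C\sigma\delta(\phi),\qquad \|\phi^+-\phi\|_{H^1}\le C\delta(\phi).
\]

$(ii)$ If $\sigma>0$, there is $\phi\in\cB$ with $\delta(\phi)\le(1+\omega)\sigma/\kappa$ at which \eqref{system} has no solution.

$(iii)$ If $0\le\sigma\le(1-\omega)\kappa\eps$, there is $\phi\in\cB$ with $\delta(\phi)=\eps$ at which \eqref{system} has a unique solution $d$, and
\[
\dist(\mathfrak R_\phi(\tau d),\cS)\ge c_0\qquad\text{for all }\tau\in[\tau_0,2].
\]
\end{thm}
For a fixed shift $\sigma$, consider the largest $r$ such that the iteration is well defined and converges to a point of $\cS$ whenever $\phi^0\in\cB$ and $\delta(\phi^0)<r$. By $(i)$ and $(ii)$,
\[
r=(1+o(1))\,\sigma/\kappa\qquad(\sigma\to0).
\]
This also covers the optimal step size of \cite[Theorem 4.3]{FT}, which is $1+O(\sigma)$. For the rule $\sigma_n=c\,\delta(\phi^n)$, part $(i)$ gives local quadratic convergence if $c>\kappa$. If $0\le c<\kappa$, part $(iii)$ shows that one step can throw arbitrarily accurate iterates a fixed distance away. The residual $\|E'(\phi)-\widetilde\lambda_\phi\phi\|_{H^{-1}}$ is comparable to $\delta(\phi)$, so a sufficiently large multiple of it is a computable shift with quadratic convergence.

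\begin{thm}\label{thm4}
Let $\dim\cS=1$. Let $W(\eps,\sigma)$ be the supremum of $\delta(\phi^+)$ over all $\phi\in\cB$ with $\delta(\phi)=\eps$ at which \eqref{system} is uniquely solvable. Uniformly for small $\eps>0$ and small $\sigma\ge0$,
\[
W(\eps,\sigma)\asymp\eps\Big(\sigma+\frac{\eps^2}{\sigma+\eps^2}\Big).
\]
\end{thm}
For $\sigma=\eps^p$ the worst-case order of one step is thus $1+p$ if $0<p\le1$, it is $3-p$ if $1\le p\le2$, and it is $1$ if $p\ge2$.

\subsection{Technical lemmas}
We first reduce \eqref{system} to the symmetry directions. Write $v=\beta w+u$ with $u\in\cN$, and put $z=(\alpha,\beta)^T$ and $\xi_z=\alpha i\phi_g+\beta w$. Define
\[
\ell_k(e)=a(e,\chi_k),\qquad \widehat G(e)=\begin{pmatrix}0&\ell_1(e)\\ \ell_1(e)&\ell_2(e)\end{pmatrix},\qquad \pi(e)=\sup_{0\ne u\in\cN}\frac{[i\cA e,u]^2}{\|u\|_a^2},
\]
and define the vector $\widehat b(e)$ by
\begin{equation}\label{bhat}
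\widehat b(e)\cdot z=-\eta\int\Big(\re(\overline{\phi_g}\xi_z)|e|^2+2\re(\overline{\phi_g}e)\re(\overline{\xi_z}e)\Big).
\end{equation}
Its first component is $\widehat b_1(e)=a(e,ie)$. If $\dim\cS=1$, then $\beta$ and all second rows and columns are omitted.

\begin{lemma}\label{schur}
Let $e\in X$ and $\sigma\ge0$ be small, and let $\eps=\|e\|$. The system \eqref{system} is equivalent to $Gz=-b$ together with a formula expressing $u$ in terms of $z$. The symmetric matrix $G$ and the vector $b$ are analytic in $(e,\sigma)$. If $G$ is positive definite, then $\mathcal P_{\Phi(e),\sigma}$ is coercive on $T_{\Phi(e)}\cM$. Moreover
\[
G=\sigma I+\widehat G(e)+O(\eps^2+\sigma\eps),\qquad G_{11}=\sigma-\pi(e)+O(\eps^3+\sigma\eps^2).
\]
If $e\in\cN$, then also
\[
b=\widehat b(e)+O(\eps^3+\sigma\eps^2),\qquad u=-e+O\big(\eps(\eps+\sigma+|z|)\big).
\]
\end{lemma}
\begin{proof}
In the chart $\Phi$, the curve $e^{it\Lambda}\phi_g$ is represented, up to phase, by
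\begin{equation}\label{curve}
e_{\cS}(t)=tw-\tfrac12t^2\chi_2+O(t^3).
\end{equation}
Differentiating $g(e_\cS(t))=0$ twice gives $R'''(0)[e,w,w]=\ell_2(e)$. Also $[i\cA e,w]=-a(e,iw)=\ell_1(e)$.

Write $g=g(e)$ and arrange \eqref{model} as
\[
m=\beta[g,w]+\tfrac12z^TG^0z+[g,u]+\alpha k_1(u)+\beta k_2(u)+\tfrac12Q(u,u).
\]
Since $\cA w=0$ and $\|w\|_{L^2}=1$, Proposition \ref{chart} gives
\begin{gather*}
G^0=\sigma I+\widehat G(e)+O(\eps^2+\sigma\eps),\qquad G^0_{11}=\sigma,\qquad Q=a+O(\eps+\sigma),\\
k_1=[i\cA e,\cdot]+O(\eps^2+\sigma\eps),\qquad k_2=R'''(0)[e,w,\cdot]+O(\eps^2).
\end{gather*}
The form $Q$ is coercive on $\cN$. Regard $g$ as a functional on $\cN$. Stationarity in $u$ means $u=-Q^{-1}(g+\alpha k_1+\beta k_2)$, and eliminating $u$ leaves $Gz=-b$ with
\[
G_{jl}=G^0_{jl}-k_j(Q^{-1}k_l),\qquad b_1=-k_1(Q^{-1}g),\qquad b_2=[g,w]-k_2(Q^{-1}g).
\]
This proves the statements about $G$.

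If $e\in\cN$, then $Q^{-1}g=e+O(\eps^2+\sigma\eps)$. This gives the estimate of $u$. It also shows that, up to the stated error, $b_1=a(e,ie)$ and $b_2=-\frac12R'''(0)[e,e,w]$. The cubic Taylor term of $R$ is
\[
\eta\int\re(\overline{\phi_g}e)|e|^2-\eta(|\phi_g|^2\phi_g,e)_{L^2}\|e\|_{L^2}^2 ,
\]
and its derivative in the direction $w$ is $\frac12R'''(0)[e,e,w]$. The second summand does not contribute, because $(e,w)_{L^2}=0$ and, by rotational invariance, $(|\phi_g|^2\phi_g,w)_{L^2}=0$. This yields \eqref{bhat}.
\end{proof}

For $\sigma=0$ and $\tau=1$, the leading part of one step is the homogeneous system
\begin{equation}\label{limit}
\cA v+(1+i\alpha)\cA e=0,\qquad [i\cA e,v]=0,\qquad e^+=e+\frac v{1+i\alpha}.
\end{equation}
On $X_1$, where $\cA$ is invertible, the first and third equations give $e^+=M_\alpha e$, with
\begin{equation}\label{M}
M_\alpha=I-(1+i\alpha)^{-1}\cA^{-1}(1+i\alpha)\cA=\frac\alpha{1+i\alpha}T,\qquad T=-2\cA^{-1}i\cC .
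\end{equation}

\begin{lemma}\label{planes}
$(i)$ The operator $T$ is compact. It preserves each plane $\C f_j$, where $\|Te\|_a=t_j\|e\|_a$ with $t_j=2q_j(1-q_j^2)^{-1/2}$.

$(ii)$ On $\C f_j$, each of $M_q$ and $M_{-q}$ has exactly one positive eigenvalue $\nu_j$, the same for both. We have $\nu_j\le\rho$, with equality if and only if $q_j=q$. The corresponding eigenvectors $x_j^+,x_j^-$ span $\C f_j$ over $\R$.

$(iii)$ If $q_j=q$, then $(e,v,\alpha,e^+)=(x_j^\pm,-\cA x_j^\pm,\pm q,\rho x_j^\pm)$ solves \eqref{limit}.
\end{lemma}
\begin{proof}
On $\C f_j$, for real $x_1,x_2$,
\[
T(x_1+ix_2)=-2q_j\Big(\frac{x_2}{1+q_j}+\frac{ix_1}{1-q_j}\Big),\qquad \|x_1+ix_2\|_a^2=(1+q_j)x_1^2+(1-q_j)x_2^2 .
\]
This gives $(i)$. It also shows that the trace and the determinant of $M_\alpha$ both equal $-\alpha^2t_j^2/(1+\alpha^2)$. So for $\alpha=\pm q$ there is one positive eigenvalue, determined by
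\[
\frac{\nu_j^2}{1-\nu_j}=\frac{q^2t_j^2}{1+q^2}.
\]
It increases strictly with $q_j$ and equals $\rho$ when $q_j=q$. The eigenvectors $x_j^\pm$ may be taken complex conjugate to each other in the coordinate of $\C f_j$. If they were dependent over $\R$, then $x_j^+$ would be real or imaginary, hence an eigenvector of $\cA$. By \eqref{M}, $(1+iq)x_j^+$ would be one as well. This is impossible, since it is neither real nor imaginary.

For $(iii)$ take $r=(1\mp i)f_j$ and $\alpha=\pm q$. Then $\cA r=(1+i\alpha)r$ and $e:=\cA^{-1}r=(1-i\alpha)r/(1-q^2)$. Thus $v=-r$ solves the first two equations of \eqref{limit}, and
\[
e^+=\Big(\frac1{1-q^2}-\frac1{1+q^2}\Big)(1-i\alpha)r=\rho e .\qedhere
\]
\end{proof}

The last lemma verifies the nondegeneracy conditions needed for two symmetries.

\begin{lemma}\label{nondeg}
Let $\dim\cS=2$.

$(i)$ There are an index $j$ and a sign such that $\ell_2(x_j^\pm)\ne0$.

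$(ii)$ We have $\kappa>0$ and $\widehat G(e)\ge-\kappa\|e\|_aI$ for all $e\in X$.

$(iii)$ There is a unit vector $z_*=(\alpha_*,\beta_*)^T$ with $\beta_*\ne0$ and the following property. For each $s\in[0,1)$ there is $x_s\in\cN$ with $\|x_s\|_a=1$ such that:
\begin{itemize}
\item the smallest eigenvalue of $\widehat G(x_s)$ is $-s\kappa$, with eigenvector $z_*$;
\item the functionals $\ell_1,\ell_2,a(x_s,\cdot)$ are linearly independent on $\cN$;
\item $\widehat b_1(x_s)\ne0$ and $\widehat b(x_s)\cdot z_*\ne0$.
\end{itemize}
\end{lemma}
\begin{proof}
The gradient of an $H^1$ function vanishes almost everywhere on its zero set. Hence $\Lz\phi_g$ and $\Lz^2\phi_g$ vanish almost everywhere on $\{\phi_g=0\}$.

$(i)$ Otherwise $\ell_2$ vanishes on all planes $\C f_j$, by Lemma \ref{planes}. Since $\cA$ is invertible on each of them, $k:=\chi_2-c_1w\in\ker\cC$ for some $c_1\in\C$. The equation $\cC k=0$ says that $\phi_g^2\overline k=c_2\phi_g$ with $c_2\in\C$. Thus $\phi_g\overline k=c_2$ on $\{\phi_g\ne0\}$, and $\int\phi_g\overline k=0$ forces $c_2=0$. So $k$ vanishes on $\{\phi_g\ne0\}$, and it also vanishes on $\{\phi_g=0\}$. Then $\chi_2=c_1w$, contrary to Proposition \ref{prop1}.

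$(ii)$ By Proposition \ref{prop1}, $\chi_1,\chi_2,w$ are independent over $\R$. Hence $\kappa>0$, and $\ell_1,\ell_2$ are independent on $\cN$. The inequality follows from $z^T\widehat G(e)z=a(e,2\alpha\beta\chi_1+\beta^2\chi_2)$.

$(iii)$ Let $z_*$ attain the maximum in \eqref{kappa}. Then $\beta_*\ne0$. Let $e_*$ be the component in $\cN$, along $\R w$, of $-(2\alpha_*\beta_*\chi_1+\beta_*^2\chi_2)/\kappa$. Then $\|e_*\|_a=1$ and $z_*^T\widehat G(e_*)z_*=-\kappa$, so $\widehat G(e_*)z_*=-\kappa z_*$ by $(ii)$. Also $e_*$ is $a$-orthogonal to $Z=\cN\cap\ker\ell_1\cap\ker\ell_2$. Therefore
\[
x_s=se_*+\sqrt{1-s^2}\,h,\qquad h\in Z,\quad\|h\|_a=1,
\]
has the first two properties for every $h$.

Fix $z\ne0$ and consider the weakly sequentially continuous quadratic form $\mathfrak b=\widehat b\cdot z$. The integrand in \eqref{bhat} equals $2\re(\overline{\phi_g}\xi_z)|e|^2+\re(\overline{\phi_g\xi_z}\,e^2)$. The function $\phi_g\xi_z$ is continuous, and it is not identically zero because $\xi_z\ne0$ vanishes almost everywhere on $\{\phi_g=0\}$. So there are a ball $U\subset\cD$ and $c_3\in\C\setminus\{0\}$ such that $\mathfrak b$ is definite on the infinite-dimensional space $c_3C_c^\infty(U;\R)$. As $Z$ has finite codimension in $H_0^1$, the form $\mathfrak b$ does not vanish on $Z$.

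Suppose $\mathfrak b(x_s)=0$ for all $h$. Averaging over $\pm h$ shows that $\mathfrak b$ is constant on the unit sphere of $Z$. A weakly null sequence shows that the constant is zero, a contradiction. By analyticity, $\mathfrak b(x_s)\ne0$ for a dense open set of $h$ in this connected sphere. Apply this to $z=(1,0)^T$ and to $z=z_*$.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem \ref{thm1}]
We perturb the exact solution in Lemma \ref{planes}-$(iii)$. When $\dim\cS=2$ we cannot control one step at a time, since $G$ may be singular nearby. We therefore solve for the whole sequence by the implicit function theorem, as in Irwin's proof of the stable manifold theorem \cite{Ir}, and check unique solvability afterwards.

\emph{Step 1: the base point.} If $\dim\cS=1$, let $x_*=x_1^+$. If $\dim\cS=2$, take $j$ and the sign from Lemma \ref{nondeg}-$(i)$. Let $x_*=x_j^\pm$ if $q_j=q$, and $x_*=x_1^\pm$ if $q_j<q$. In all cases let $\bar\alpha=\pm q$ have the same sign, and put $r=\cA x_*$ and $y_*=-r$.

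\emph{Step 2: rescaling.} Substitute
\[
e=\eps x,\qquad v=\eps y,\qquad e^+=\eps\rho x^+,\qquad \sigma=s\eps^2\big(2R(\eps x)/\eps^2\big)^{p/2}.
\]
For $\eps>0$ and $s=c\eps^{p-2}$, this is the prescribed shift. Divide the equations $\nabla_vm=0$, $\partial_\alpha m=0$ and $e^+=e+v/\Gamma$ by $\eps$, $\eps^2$ and $\eps$. They become $F(\eps,s;x,y,\alpha;x^+)=0$, where $F$ is analytic near $(0,0;x_*,y_*,\bar\alpha;x_*)$ and
\[
F(0,0;x,y,\alpha;x^+)=\Big(\cA y+(1+i\alpha)\cA x,\ \ [i\cA x,y],\ \ \rho x^+-x-\frac y{1+i\alpha}\Big).
\]
This vanishes at the base point by Lemma \ref{planes}.

Let $\max\{\rho,\rho^{p-2}\}<\vartheta<1$. Let $\mathbb X$ be the Banach space of sequences $\Xi=(\Xi_n)_{n\ge0}$ in $X\times X\times\R$ with norm $\sup_n\vartheta^{-n}\|\Xi_n\|$. Put
\[
(x_n,y_n,\alpha_n)=(x_*,y_*,\bar\alpha)+\Xi_n,\qquad \eps_n=\eps\rho^n,\qquad s_n=s\rho^{(p-2)n}.
\]
Up to the order of its components,
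\[
\mathcal F(\eps,s,\Xi)=\big(F(\eps_n,s_n;x_n,y_n,\alpha_n;x_{n+1})\big)_{n\ge0}
\]
is an analytic map from a neighborhood of $0$ in $\R^2\times\mathbb X$ to $\mathbb X$, and $\mathcal F(0)=0$.

\emph{Step 3: $D_\Xi\mathcal F(0)$ has a bounded right inverse.} We must solve
\begin{align}
\cA\dot y_n+(1+i\bar\alpha)\cA\dot x_n+\dot\alpha_n\,ir&=h_n^1,\label{l1}\\
[i\cA\dot x_n,y_*]+[ir,\dot y_n]&=h_n^2,\label{l2}\\
\rho\dot x_{n+1}-\dot x_n-\frac{\dot y_n}{1+i\bar\alpha}+\frac{i\dot\alpha_ny_*}{(1+i\bar\alpha)^2}&=h_n^3 .\label{l3}
\end{align}
The spaces $X_1$ and $\C w$ are invariant under $\cA$ and $i$, and $r\in X_1$. So the system splits. Below, $\widetilde h_n$ denotes bounded linear expressions in $h_n=(h_n^1,h_n^2,h_n^3)$.

On $X_1$, equations \eqref{l1} and \eqref{l2} determine $(\dot y_n,\dot\alpha_n)$ from $\dot x_n$ and $h_n$, because $[ir,\cA^{-1}ir]>0$. Then \eqref{l3} reads $\dot x_{n+1}=L\dot x_n+\widetilde h_n$, where $\rho L-M_{\bar\alpha}$ has rank at most one. Thus $L$ is compact. We may choose $\vartheta$, as close to $1$ as we wish, such that $L$ has no spectrum of modulus $\vartheta$. Let $\Pi_<$ and $\Pi_>$ be the spectral projections for smaller and larger moduli. A solution that is bounded in the weighted norm is
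\[
\dot x_n=\sum_{k<n}L^{n-1-k}\Pi_<\widetilde h_k-\sum_{k\ge n}L^{n-1-k}\Pi_>\widetilde h_k .
\]

On $\C w$ we solve \eqref{l3} for $\dot y_n$ and insert the result in \eqref{l1}. This gives
\[
\rho\cA(1+i\bar\alpha)\dot x_{n+1}+2\bar\alpha\,i\cC\dot x_n=\widetilde h_n .
\]
On this plane $(i\cC)^2=I$ and $\cC\cA=\cA$. Hence the equation takes the form
\[
\dot x_n=\rho\Pi\dot x_{n+1}+\widetilde h_n,\qquad \Pi=-(2\bar\alpha)^{-1}i\cA(1+i\bar\alpha).
\]
Since $\cA w=0$ and $\cA(iw)=2iw$, the range of $\Pi$ is $\R w$ and $\Pi w=w$. So $\Pi$ is a projection, and $\dot x_n=\sum_{k\ge0}\rho^k\Pi^k\widetilde h_{n+k}$ is a solution that is bounded in the weighted norm. We denote the resulting right inverse by $\mathcal K$.

If $q_j<q$ in Step 1, we also require $\vartheta>\nu_j/\rho$ and set
\[
\Xi^0_n=(\nu_j/\rho)^n\big(x_j^\pm,\ -\cA^{-1}(1+i\bar\alpha)\cA x_j^\pm,\ 0\big).
\]
The plane $\C f_j$ is orthogonal to $\C r$, so $\Xi^0\in\ker D_\Xi\mathcal F(0)$. In the other cases set $\Xi^0=0$.

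\emph{Step 4: the sequences.} The implicit function theorem gives an analytic solution $h=h(\eps,s,t)\in\mathbb X$ of
\[
\mathcal F(\eps,s,t\Xi^0+\mathcal Kh)=0
\]
near $0\in\R^3$, with $h(0)=0$ and $\partial_th(0)=0$. Take $0<\eps<\eps_0$, $|t|<\eps_0$ and $s=c\eps^{p-2}$. Define
\[
e_n=\eps_nx_n,\qquad \phi^n=e^{i\theta_n}\Phi(e_n),\qquad \theta_0=0,\qquad \theta_{n+1}=\theta_n+\arg(1+\gamma_n+i\alpha_n),
\]
where $\gamma_n=O(\eps_n^2)$ is as in Proposition \ref{chart}. By that proposition, $\phi^{n+1}=\mathfrak R_{\phi^n}(d_n)$ for a solution $d_n$ of \eqref{system}. Moreover
\[
\delta(\phi^n)=\eps\rho^n\big(\|x_*\|_a+O((\eps+s+|t|)\vartheta^n)\big),\qquad \theta_{n+1}-\theta_n\to\arctan\bar\alpha .
\]
For small $\eps_0$ this proves everything except the uniqueness of $d_n$.

\emph{Step 5: unique solvability.} Let $G^{(n)}$ be the matrix of Lemma \ref{schur} at $(e_n,\sigma_n)$. The functional $[ir,\cdot]$ is nonzero and vanishes on $w$, so $\pi(x_*)>0$. Hence
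\[
G^{(n)}_{11}=-\eps_n^2\big(\pi(x_n)+O(\eps_n+s_n)\big)\ne0 .
\]
This finishes the proof if $\dim\cS=1$.

Let $\dim\cS=2$ and test $\nabla_vm=0$ with $w$. Since $\cA w=0$, we get $\alpha_n\ell_1(e_n)=O(\eps_n^2)$. As $\alpha_n$ is close to $\pm q$, it follows that $G^{(n)}_{12}=O(\eps_n^2)$. Also $G^{(n)}_{22}=\eps_n\ell_2(x_n)+O(\eps_n^2)$. Therefore
\[
\lim_{\eps\to0^+}\eps^{-3}\det G^{(n)}=-\rho^{3n}\,\pi(x_n)\,\ell_2(x_n)\big|_{\eps=s=0}.
\]
If $q_j=q$, the right side is nonzero at $t=0$. If $q_j<q$, the $t$-derivative of $\ell_2(x_n)$ at the origin is $(\nu_j/\rho)^n\ell_2(x_j^\pm)\ne0$. In both cases $\det G^{(n)}$ is an analytic function of $(\eps,t)\in(0,\eps_0)\times(-\eps_0,\eps_0)$ that is not identically zero. Its zero set has measure zero. So for almost every $(\eps,t)$, all the matrices $G^{(n)}$ are invertible.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Here $X=X_1=\cN$. Let $e\ne0$ be small and $r=\cA e$. The system \eqref{limit} has a unique solution $(\alpha_0,v_0)$, with
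\[
\alpha_0(e)=-\frac{[ir,\cA^{-1}r]}{[ir,\cA^{-1}ir]} .
\]
The exact equations for $(\alpha,v)$ are the same, with $B(e)$ and $g(e)$ in place of $\cA$ and $r$. So they are uniquely solvable, and
\begin{equation}\label{pert}
\alpha=\alpha_0(e)+O(\|e\|),\qquad e^+=M_\alpha e+O(\|e\|^2).
\end{equation}
Put $\zeta=([\cC v_0,v_0]+i[\cC v_0,iv_0])/\|v_0\|^2$, so that $|\zeta|\le q$. Testing the first equation of \eqref{limit} with $v_0$ and $iv_0$ gives $(1+\zeta)\|v_0\|^2=-(1+i\alpha_0)[r,v_0]$. Together with the antilinearity of $\cC$, this yields
\begin{equation}\label{zeta}
\alpha_0=\frac{\im\zeta}{1+\re\zeta},\qquad \|v_0\|\le\frac{\|r\|}{1+\re\zeta},\qquad \cA M_{\alpha_0}e=\frac{2i\alpha_0}{1+\alpha_0^2}\,\cC v_0 .
\end{equation}

$(i)$ The map $\zeta\mapsto1/(1+\zeta)$ sends the disk $|\zeta|\le q$ to a disk with real center and radius $q/(1-q^2)$. Hence
\[
\|\cA M_{\alpha_0}e\|\le\frac{2q|\im\zeta|}{|1+\zeta|^2}\|r\|\le\frac{2q^2}{1-q^2}\|\cA e\| .
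\]
The factor is less than $1$, and the claim follows from \eqref{pert} by induction.

$(ii)$ First let $e\in\C f_1$. Then $v_0=-r/(1+\re\zeta)$ and $\zeta=q\overline r/r$. By \eqref{zeta}, the system \eqref{limit} maps $r$ to $-2iq(\im\zeta)\overline r/|1+\zeta|^2$. It therefore maps $\zeta$ to $-\overline\zeta$ and conserves $y=\im\zeta$. Two steps multiply $|r|$ by $\varrho(y)^2$, where
\[
\varrho(y)=\frac{2q|y|}{|1-\zeta^2|}=\frac{2q|y|}{\sqrt{(1-q^2)^2+4y^2}}\le\rho .
\]

For general $e$, write $e=e'+e''$ with $e'\in\C f_1$ and $e''\perp\C f_1$. From now on $\zeta$ and $y$ are the quantities belonging to $e'$, and $k=\|e''\|_a/\|e'\|_a$. The quadratic forms defining $\alpha_0$ have no cross terms between $e'$ and $e''$. So
\[
\alpha=\frac y{1+\re\zeta}+O(k^2+\|e\|).
\]
Fix a small $y_0>0$. Consider the region where $y_0/2\le y\le2y_0$ and where $k$ and $\|e\|$ are small in terms of $y_0$. There $\alpha\asymp y_0$. By \eqref{M} and Lemma \ref{planes}-$(i)$,
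\[
\|M_\alpha e'\|_a=\alpha t_1(1+O(y_0))\|e'\|_a,\qquad \|M_\alpha e''\|_a\le\alpha t_2(1+O(y_0))\|e''\|_a .
\]
Since $t_2<t_1$, a sufficiently small $y_0$ and \eqref{pert} give constants $\mu<1$ and $C$ such that
\[
\|e^+\|_a\le\tfrac12\|e\|_a,\qquad k^+\le\mu k+C\|e\|,\qquad |\zeta^++\overline\zeta|\le C(k^2+\|e\|).
\]
Moreover, the component of $e^+$ in $\C f_1$ differs from the image of $e'$ under \eqref{limit} by a relative error $O(k^2+\|e\|)$.

Let $\mathcal O$ be the set of all $e^{i\theta}\Phi(e)$ with $|y-y_0|<y_0/4$, $k<\eps_0$ and $0<\|e\|<\eps_0$. For small $\eps_0$, induction shows that the iterates stay in the region, that $k_n+\|e_n\|$ decays geometrically, and that $y_n$ converges geometrically to some $y_\infty\ge y_0/2$. The relative errors are summable, so $\delta(\phi^n)\asymp\varrho(y_\infty)^n\delta(\phi^0)$. Finally $\alpha_n\asymp y_0$. By \eqref{update} the phase increments stay away from zero, so there is no limit.
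\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
We use \eqref{slice} and Lemmas \ref{schur} and \ref{nondeg}.

$(i)$ Here $\|e\|=O(\sigma)$, so $G\ge(\sigma-\kappa\|e\|_a-C\sigma^2)I\ge\frac12\omega\sigma I$. This gives coercivity and $|z|\le C\|e\|^2/\sigma\le C\|e\|$. Hence $v=\beta w-e+O(\sigma\|e\|)$ and $\|d\|_{H^1}\le C\|e\|$. By \eqref{update} and \eqref{curve},
\[
e^+=\beta w+O(\sigma\|e\|)=e_\cS(\beta)+O(\sigma\|e\|).
\]
Since $\Phi(e_\cS(\beta))\in\cS$, both estimates follow.

$(ii)$ Let $s=(1+\omega/2)^{-1}$ and $e=t\sigma x_s/(s\kappa)$, with $t$ near $1$. Then
\[
G/\sigma=I+\frac t{s\kappa}\widehat G(x_s)+O(\sigma).
\]
Without the error term, the smallest eigenvalue of this matrix is $1-t$, with eigenvector $z_*$. At $t=1$ it is simple, because the first diagonal entry is $1$. By the intermediate value theorem, $G$ is singular for some $t=1+O(\sigma)$, with a unit null vector $z=z_*+o(1)$. As $\widehat b(x_s)\cdot z_*\ne0$, we have $b\cdot z\ne0$ for small $\sigma$. So $b$ is not in the range of $G$. At this point $\delta(\Phi(e))=(1+\omega/2+o(1))\sigma/\kappa$.

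$(iii)$ We first check that $\mathfrak R_{\phi_g}(t\xi_{z_*})\notin\cS$ for all $t>0$. Phase shifts and rotations preserve the norm of each angular Fourier component. Passing from $\phi_g$ to $\phi_g+t\xi_{z_*}$ multiplies the squared norm of the $l$-th component by
\[
1+t^2(\alpha_*+\beta_*\Lambda_l)^2,
\]
where $\Lambda_l$ is a nonconstant affine function of $l$. This factor takes each value at most twice, whereas $\phi_g$ has at least three components. This proves the assertion. By compactness there is $c_0>0$ such that
\begin{equation}\label{far}
\dist\big(\mathfrak R_{\phi_g}(t\xi_{z_*}),\cS\big)\ge2c_0\qquad\text{for }\tau_0\le t\le4 .
\end{equation}

It suffices to prove $(iii)$ for all but finitely many terms of any sequence of pairs $(\eps,\sigma)$ with $\eps\to0$ and $\sigma/(\kappa\eps)\to s\in[0,1-\omega]$. We prescribe the step $z=tz_*$, with $t\in\{1,2\}$, and look for $e=\eps x$, $x\in\cN$, such that
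\[
(Gz+b)/\eps=0,\qquad 2R(\eps x)/\eps^2=1 .
\]
These three equations are analytic in $(x,\eps,\sigma/\eps)$. At $\eps=0$ and $\sigma/\eps=s\kappa$ they read
\[
(s\kappa I+\widehat G(x))z=0,\qquad \|x\|_a^2=1,
\]
and $x_s$ solves them. Their derivative in $x$ is onto, because $\beta_*\ne0$ and $\ell_1,\ell_2,a(x_s,\cdot)$ are independent. So for each $t$ there are solutions $x=x_s+o(1)$.

For $z=(\alpha,\beta)^T$ with $Gz=-b$ we have
\[
\beta^2\det G=G_{11}\,z^TGz-(Gz)_1^2=-G_{11}\,b\cdot z-b_1^2 .
\]
If this vanishes, then Lemma \ref{schur} gives
\[
\frac\sigma{\eps^2}=\pi(x_s)-\frac{\widehat b_1(x_s)^2}{t\,\widehat b(x_s)\cdot z_*}+o(1).
\]
Since $\widehat b_1(x_s)\ne0$, this cannot hold for both $t=1$ and $t=2$ when $\eps$ is small. Choose $t$ with $\det G\ne0$. Then $\delta(\Phi(e))=\eps$, and the unique solution of \eqref{system} is $d=t\xi_{z_*}+O(\eps)$. Now \eqref{far} completes the proof.
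\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Let $\phi=\Phi(e)$ with $\delta(\phi)=\eps$. Define $J$ by $[Ju,v]=(u,v)_{L^2}$, and let $g_2(e)$ be the quadratic Taylor term of $g$. In the proof of Lemma \ref{schur} we now have $\cN=X$ and $v=-Q^{-1}(g+\alpha k_1)$. Identifying forms with operators, $Q=g'(e)+\sigma J+O(\eps^2)$. Therefore
\begin{align*}
e-Q^{-1}g&=\cA^{-1}\big(\sigma Je+g_2(e)\big)+O\big(\eps(\eps+\sigma)^2\big),\\
ie-Q^{-1}k_1&=Te+O\big(\eps(\eps+\sigma)\big).
\end{align*}
Also $\gamma=O(\eps^2(1+|\alpha|))$, so $|\Gamma|\asymp1+|\alpha|$. By \eqref{update},
\begin{equation}\label{expansion}
\Gamma e^+=\alpha Te+\sigma\cA^{-1}Je+\cA^{-1}g_2(e)+O\big(\eps(\eps+\sigma)(|\alpha|+\eps+\sigma)\big),\qquad \alpha=-\frac{b_1}{G_{11}} .
\end{equation}

\emph{Upper bound.} From \eqref{expansion}, $\|e^+\|\le C\eps(\min\{1,|\alpha|\}+\sigma+\eps)$. If $\sigma$ exceeds a large multiple of $\eps^2$, then $G_{11}\ge\sigma/2$ and $|\alpha|\le C\eps^2/\sigma$. So in all cases $\min\{1,|\alpha|\}\le C\eps^2/(\sigma+\eps^2)$. The remaining term $\eps$ is absorbed by means of $2\eps-\eps^2\le\sigma+\eps^2/(\sigma+\eps^2)$.

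\emph{Lower bound for $\sigma\le\eps/K_0$, with $K_0$ large.} Take $e$ to be a positive multiple of $(1+i)f_1$ or of $(1+2i)f_1$. For $e=(x_1+ix_2)f_1$ we have
\[
\widehat b_1(e)=-2qx_1x_2,\qquad \pi(e)=\frac{(1+q)^2}{1-q}x_1^2+\frac{(1-q)^2}{1+q}x_2^2 .
\]
The two directions give different values of $\pi(e)/\|e\|_a^2$, so $G_{11}\ne0$ for at least one of them. For that direction and small $\eps$,
\[
|\alpha|\ge\frac{c\eps^2}{\sigma+\eps^2}\ge\tfrac12cK_0\eps .
\]
If $K_0$ is large enough, the first term of \eqref{expansion} dominates. Thus $\|e^+\|\ge c\eps^3/(\sigma+\eps^2)$, which is the required bound in this range.

\emph{Lower bound for $\sigma\ge\eps/K_0$.} Take the two points $e=\pm\eps(1+O(\eps))f_1/\|f_1\|_a$ with $\delta(\Phi(e))=\eps$. There $\widehat b_1=0$ and $G_{11}\ge\sigma/2$, so $\alpha=O(\eps^2)$. Subtract the two expansions \eqref{expansion}. The terms with $g_2$ cancel up to $O(\eps^3)$, so the difference has norm at least $c\sigma\eps-C\sigma^2\eps$. Hence $\|e^+\|\ge c'\sigma\eps$ at one of the two points. This is the required bound, since $\eps^2/(\sigma+\eps^2)\le K_0^2\sigma$.
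\end{proof}

\section{An example}\label{sec5}
Let $\Omega=0$. The ground state can then be chosen positive, and it spans the kernel of the nonnegative operator $\cH_g=\cH_0+\eta\phi_g^2-\lambda_g$; see \cite{BC}. Since
\[
a(v,v)=\langle\cH_gv,v\rangle+2\eta\int\phi_g^2(\re v)^2,
\]
assumption {\bf(A3)} holds and $\dim\cS=1$. So Theorems \ref{thm1} and \ref{thm4} apply to every bounded trap $V\ge0$ and every $\eta>0$. For real initial values we have $\alpha=0$, and Newton's method converges quadratically by \eqref{expansion}. The slow sequences are therefore invisible in real arithmetic.

We now give a trap that satisfies both hypotheses of Theorem \ref{thm2}. Take
\[
\cD=\{x^2+y^2<1,\ |z|<2\},\qquad V=V_0\mathbf 1_{\{|z|<1\}} .
\]
Let $E_0<E_1\le E_2\le\dots$ be the eigenvalues of $\cH_0$, with real orthonormal eigenfunctions $\psi_j$ and $\psi_0>0$. The $q_j$ are the max-min values of
\[
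\frac{\eta\int\phi_g^2v^2}{\langle\cH_gv,v\rangle+\eta\int\phi_g^2v^2}
\]
over real $v\perp\phi_g$. As $\eta\to0$, we have $\phi_g\to\psi_0$ in $H^1$. Hence $q_j/\eta$ tends to the $j$-th max-min value $\mu_j$ of $\int\psi_0^2v^2/\langle(\cH_0-E_0)v,v\rangle$ over real $v\perp\psi_0$.

Now let $V_0\to\infty$. By monotone convergence of forms and Rellich's theorem, the eigenvalues and spectral subspaces converge to those of the Dirichlet problem on the two congruent end pieces. Thus $E_1-E_0\to0$, while $E_2-E_0$ has a positive limit. As $\psi_0$ is even in $z$, the functions $\psi_0$ and $\pm\psi_1$ converge in $L^4$ to the even and the odd combination of the ground states of the two pieces. It follows that
\[
\mu_1\ge\frac{\int\psi_0^2\psi_1^2}{E_1-E_0}\to\infty .
\]
On the other hand, $\langle(\cH_0-E_0)v,v\rangle\ge\frac12(1-E_0/E_2)\|\nabla v\|_{L^2}^2$ for $v\perp\psi_0,\psi_1$, so $\mu_2$ stays bounded. If we fix a large $V_0$ and then a small $\eta>0$, we obtain $q_1>q_2$ and $q^2<1/3$.

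\section{Conclusion}\label{sec6}
For the cubic GP energy, the shift in \eqref{precond} cannot be dropped at any Morse-Bott ground state if one wants superlinear convergence from all nearby initial values. With unit steps and no shift, the worst rate is at least $2q^2/(1+q^2)$, which tends to $1$ for strong interaction. Quadratic convergence is obtained with a shift proportional to the error. For two symmetries, the threshold for the proportionality constant is the curvature $\kappa$ of the orbit.

These are statements about the iteration on the sphere. They do not apply to Newton's method on the quotient by the symmetry group, which is suggested in \cite[Remark 4.1]{FT}, and they give a quantitative reason to prefer it. For $\dim\cS=2$ our slow initial values are specially chosen, and we make no claim about typical ones. We have not analyzed line searches. We also leave open whether, for $\dim\cS=1$, the rate $2q^2/(1+q^2)$ is exactly the worst one.

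\appendix
\section{Proof of Proposition \ref{prop1}}
The operator $E''(\phi_g)$ is coercive on $H_0^1$. Hence $E':H_0^1\to H^{-1}$ has an analytic local inverse at $\phi_g$. The curve $\phi_\beta=e^{i\beta\Lz}\phi_g$ is continuous in $H_0^1$ and satisfies $\phi_\beta=(E')^{-1}(\lambda_g\phi_\beta)$ for small $\beta$. If it is $C^k$ in $H_0^1$, then it is $C^{k+1}$ in $L^2$, because $\Lz$ maps $H_0^1$ to $L^2$. The equation then makes it $C^{k+1}$ in $H_0^1$. So the curve is smooth. The Euler-Lagrange equation and its $\beta$-derivative show that $\Delta\phi_g$ and $\Delta\Lz\phi_g$ lie in $L^2$. Both $\phi_g$ and $\Lz\phi_g$ are thus in $H^2_{\rm loc}$, and hence continuous.

Let $\dim\cS=2$. Then $\phi_g$ has at least two angular components. Suppose that $\phi_g=u_1+u_2$, with $u_k\ne0$, $\Lz u_k=l_ku_k$ and $l_1\ne l_2$. The component of angular momentum $2l_2-l_1$ of the Euler-Lagrange equation is $\eta u_2^2\overline{u_1}=0$. So $u_2$ vanishes on the nonempty open set $\{u_1\ne0\}$. The component $l_2$ is then
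\[
-\tfrac12\Delta u_2+(V-\Omega l_2+\eta|u_2|^2-\lambda_g)u_2=0,
\]
with a locally bounded potential. By unique continuation \cite[Appendix to Section XIII.13]{RS}, an $H^2_{\rm loc}$ function on a connected open set that locally satisfies $|\Delta u|\le C|u|$ and vanishes on a ball is zero. Thus $u_2=0$, a contradiction. Finally, a nonzero polynomial of degree at most two in $\Lz$ annihilates at most two angular components, which gives the equivalent formulation. \qed

\section{Proof of Proposition \ref{prop2}}
$(i)$ We have $2[v,v]=a(v,v)+a(iv,iv)$. This is positive for $0\ne v\in X$, since $v$ and $iv$ cannot both lie in $\R w$. G\aa rding's inequality and Rellich's theorem give coercivity. The operator $\cC$ is symmetric and antilinear by its definition, and compact because $H_0^1\subset L^4$ is compact. The identity $\cC w=-w$ restates $\cA w=0$.

$(ii)$ The spaces $\C w$ and $X_1$ are invariant under $\cC$ and $i$. Multiplication by $i$ exchanges the eigenspaces of $\cC$ for opposite eigenvalues. So the spectral theorem gives the decomposition. The number $1-q$ is an eigenvalue of $\cA\ge0$ on $X_1$, where $\cA$ is injective. Hence $q<1$. Choose a ball $U\subset\cD$ and $c\in\C$ with $\re(\phi_g^2\overline c^2)>0$ on $U$. The form $[\cC v,v]$ is positive definite on the infinite-dimensional space $X\cap cC_c^\infty(U;\R)$. So there are infinitely many positive eigenvalues.

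$(iii)$ For a unit vector $\mathbf n\in\R^2$, let $h=\mathbf n\cdot(x,y)-h_0$, with the constant $h_0$ chosen so that $\int h|\phi_g|^2=0$. Then $v=ih\phi_g\in X$. Testing the Euler-Lagrange equation with $h^2\phi_g$ gives
\[
a(v,v)=\tfrac12\int|\nabla h|^2|\phi_g|^2=\tfrac12,\qquad [v,v]=\tfrac12+\eta\int h^2|\phi_g|^4 .
\]
Since $v$ depends linearly on $\mathbf n$, we can choose $\mathbf n$ with $[v,w]=0$. Then $v\in\R iw\oplus X_1$, so $a(v,v)\ge(1-q)[v,v]$. Therefore
\[
1-\rho=\frac{1-q^2}{1+q^2}\le2(1-q)\le\Big(\eta\int h^2|\phi_g|^4\Big)^{-1}.
\]
Comparison with the energy of a fixed element of $\cM$ gives $\int|\phi_g|^4\le C$ for $\eta\ge1$. The set $\{|h|\le t\}\cap\cD$ has measure at most $Ct$. By the Cauchy-Schwarz inequality it carries at most half of the mass of $|\phi_g|^2$, for some $t>0$ independent of $\eta$ and $\mathbf n$. Applying the same inequality on the complement gives $\int h^2|\phi_g|^4\ge t^2/(4|\cD|)$. \qed

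\end{document}
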